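# NONPARAMETRIC ESTIMATION OF AN IMAGE WITH A GENERIC CONVEX EDGE FROM NOISY PROJECTIONS AT UNKNOWN ANGLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** An image is observed through $n$ projections whose orientations are independent, uniformly distributed and unknown. Each projection carries Gaussian white noise of fixed, known intensity. For images of Sobolev smoothness $s$, the worst-case error decreases no faster than a power of $1/\log n$. We show that an edge removes this obstruction. Let a planar image have integer smoothness $s\ge6$ apart from a jump across an unknown, positively curved $C^s$ curve surrounding the center of rotation. Under explicit generic nondegeneracy conditions, the minimax $L^2$ error in jointly estimating the edge and both smooth pieces has the exact order $(n\log n)^{-s/(2s+7)}$. For the three-dimensional model of cryo-electron microscopy, without shifts or blur, we obtain a polynomial rate under analogous conditions when $s\ge24$.

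## 1. INTRODUCTION

The edges of an image can be seen in its projections. Suppose that $f(x)$, $x\in\mathbb R^2$, jumps across a closed curve of positive curvature with support function $h$. Near $t=h(\theta)$, its projection at the angle $\theta$ has the form [18]

$$P_\theta f(t)=d(\theta)\,(h(\theta)-t)_+^{1/2}+\text{smoother terms},\qquad d(\theta)\ne0.\tag{1.1}$$

This formula led Katsevich and Ramm [14] to the problem of locating singularities in one noisy signal. Their method treats each projection separately and makes no use of its angle. One may therefore ask whether singularities can stand in for the angles when these are unknown, as in cryo-electron microscopy. There the noise in a single projection does not tend to zero. Neither its angle nor its singular points can be estimated consistently, and only the number $n$ of projections grows.

We answer this question for uniformly distributed orientations, Gaussian white noise, and one generic, positively curved edge surrounding the center of rotation. Without an edge, the minimax error for smoothness $s$ is at least of order $(\log\log n/\log n)^s$. With the edge, the planar minimax error for $s\ge6$ has the exact order $(n\log n)^{-s/(2s+7)}$. Thus the edge makes the whole image recoverable at a polynomial rate, including the parts far from it. In three dimensions, for $s\ge24$, we attain every exponent below $s^2/((2s+3)(s+23))$.

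The reason is that the singular point in (1.1) moves with $\theta$. As a result, $e^{ia\theta}$ has an unbiased estimator from one projection with variance $O(|a|^3)$. That estimator depends on the unknown image, and most of the work goes into removing this dependence. The logarithm reflects the logarithmically divergent Fisher information of a square-root singularity (cf. [11]).

For known angles and smooth planar images the classical exponent is $s/(2s+3)$ [15]; convex edges are treated in [8]. For unknown angles, uniqueness and reconstruction from moments or common lines were studied in [3, 9, 13]. Panaretos [17] proved consistency for finite radial mixtures, and [1] treats finite-dimensional models. For the related problem of randomly shifted signals, [6] gives logarithmic lower bounds when the shift distribution is unknown, and [7] gives sharp rates for band-limited signals whose Fourier coefficients are bounded below. We have not found in the literature a polynomial rate, in either tomographic model, for images whose smooth part ranges over a Sobolev ball.

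The planar rate is sharp for the joint loss (2.3). We do not claim that it is sharp for the edge alone, that the three-dimensional exponent is sharp, or that the algorithm is computationally efficient.

Section 2 contains the model and the algorithm. The planar upper bound is proved in §3 and the lower bounds in §4. Section 5 deals with three dimensions. All lemmas are proved in the Appendix.

## 2. RECOVERING A PIECEWISE-SMOOTH IMAGE

Let $k\in\{2,3\}$. Let $B$ be the unit ball of $\mathbb R^k$, and let $\mathcal H$ be the $L^2$ space of the unit ball of $\mathbb R^{k-1}$, with the pairing $\langle v,w\rangle=\int vw$. For $f$ supported in $B$, the data are

$$Y_i=P_{R_i}f+\sigma\xi_i,\quad 1\le i\le n,\qquad P_Rf(y)=\int f(R(y,z))\,dz.\tag{2.1}$$

The rotations $R_i$ are uniform on $SO(k)$ and unobserved, the $\xi_i$ are Gaussian white noises on $\mathcal H$, and all are independent. The number $\sigma>0$ is fixed and known. Let $\mathbb P_f$ be the law of $Y_1$. Integrals over rotations and angles are normalized, and $\|Pu\|^2=\int\|P_Ru\|^2dR$. In the plane we write $P_\theta$, and $\theta$ also denotes the vector $(\cos\theta,\sin\theta)$.

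Fix an integer $s\ge6$ and a number $M$. We write $C^j$ for functions with bounded weak derivatives up to order $j$. The class $\mathcal E_k$ consists of the images

$$f=g_0\mathbf 1_{B\setminus D}+g_1\mathbf 1_D,\qquad D=\{r\omega:\ |\omega|=1,\ 0\le r\le\rho(\omega)\},\tag{2.2}$$

such that:

- $\|g_i\|_{H^s(\mathbb R^k)}\le M$, $\|\rho\|_{C^s}\le M$, and $1/M\le\rho\le1-1/M$;
- the principal curvatures of $\partial D$ are at least $1/M$;
- the jump $b=g_1-g_0$ satisfies $|b|\ge1/M$ on $\partial D$.

This class is compact in $L^2(B)$. The support function $h$ of $D$ is bounded in $C^s$, since its gradient is the inverse Gauss map. An estimator returns a triple $(\tilde g_0,\tilde g_1,\tilde\rho)$, and its loss is

$$L(f,\tilde f)=\|g_0-\tilde g_0\|_{L^2(B\setminus D)}+\|g_1-\tilde g_1\|_{L^2(D)}+\|\rho-\tilde\rho\|_{L^2(S^{k-1})}.\tag{2.3}$$

In the plane put $m_{ij}(f)=\int fx_1^ix_2^j\,dx$. Let $\mathcal F_2$ consist of those $f\in\mathcal E_2$ for which

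$$m_{01}=0,\qquad m_{10},\ m_{11},\ |m_{03}|\ge1/M,\tag{2.4}$$

$$|h'(\theta)|+|h'(\theta+\pi)|\ge1/M\quad\text{for all }\theta.\tag{2.5}$$

The data do not distinguish $f$ from its rotations and reflections, and (2.4) selects one of them. Condition (2.5) says that the two singular points of a projection never stop moving at the same angle. A generic image satisfies both conditions, for some $M$, after an orthogonal change of coordinates. Constants $C,c>0$ depend only on $s,M,\sigma$ and on any indicated parameters.

We use polynomials on $\mathcal H$ with complex symmetric kernels:

$$T(v)=\sum_{j\le\nu}\langle T_j,v^{\otimes j}\rangle,\qquad\|T\|^2=\sum_j\|T_j\|_{L^2}^2.$$

They form a Hilbert space $\mathcal P_\nu$. Multiplication extends to a bounded map from the Hilbert tensor product $\mathcal P_\nu\otimes\mathcal P_{\nu'}$ to $\mathcal P_{\nu+\nu'}$. In all estimates below the degree is bounded by a constant.

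Replacing monomials by Hermite polynomials gives the Wick statistic $T^\sharp$. For bounded $v$, the variable $T^\sharp(v+\sigma\xi)$ has mean $T(v)$ and $L^p$ norm at most $C_p\|T\|$, $p<\infty$ [12]. Thus $T^\sharp(Y_1)$ is an unbiased estimator of $[T](f)=\int T(P_Rf)\,dR$. Put

$$[T]'(f)u=\int dT(P_Rf)P_Ru\,dR.$$

For $f,u$ bounded in $L^2(B)$, Taylor's formula gives

$$|[T](f+u)-[T](f)-[T]'(f)u|\le C\|T\|\,\|Pu\|^2.\tag{2.6}$$

Finally, let $V_m(t)=U_m(t/2)$, where $U_m$ is the Chebyshev polynomial of the second kind. Then $|V_m|\le2$ on $[-1,1]$. The numbers

$$u_{ml}=\sqrt{\frac{m+1}{4\pi}}\int\langle P_\theta u,V_m\rangle e^{il\theta}d\theta,\qquad m\ge0,\quad l=-m,-m+2,\dots,m,\tag{2.7}$$

are the coefficients of $u$ in the orthonormal Zernike basis of the disc $2B$ [16]. Put $|u|_K^2=\sum_{m,l}(1+m/K)^{-8}|u_{ml}|^2$.

**A. Algorithm for recovering the image and its edge.** Split the sample into two halves.

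*Step 1* (the estimator of Yatracos [20]). Let $\delta=n^{-s/(2s+k)}$. Choose $f_1,\dots,f_N$ in the class so that every member $f$ has $L(f,f_i)\le\delta$ for some $i$. One can take $\log N\le C\delta^{-k/s}$ [5]. Let $p_i$ be the density of $\mathbb P_{f_i}$ relative to the pure noise law $\mathbb P_0$. Select the net point $f^\circ$ whose probabilities of the sets $\{p_i>p_j\}$ are uniformly closest to their frequencies in the first half.

*Step 2* (a one-step correction, as in Le Cam's method). Take the polynomials $T_{ml}$ of (3.5), constructed at $f^\circ$. Set

$$\hat c_{ml}=f^\circ_{ml}-[T_{ml}](f^\circ)+\text{the mean of }T_{ml}^\sharp(Y_i)\text{ over the second half}.$$

*Step 3.* Let $K=(n\log n)^{1/(2s+7)}$. From a countable dense subset of $\mathcal F_2$, choose $f_n^*$ minimizing $|f_n^*-\hat c|_K$ to within $K^{-s}$.

For $k=3$ only Step 1 is used.

## 3. INVESTIGATION OF THE ACCURACY OF THE ALGORITHM

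Fix $f\in\mathcal F_2$. We say that $T$ *represents* a linear functional $\Lambda$ if $[T]'(f)u=\Lambda(u)$ for all real $u\in L^2(B)$ with $m_{01}(u)=0$. Our aim is to represent $u_{ml}$ by a polynomial of small norm. Write $e_a(\theta)=e^{ia\theta}$ and $\langle a\rangle=1+|a|$.

The first lemma uses low-order moments, in the spirit of [3, 9].

**Lemma 1.** *The map $f\mapsto\mathbb P_f$ is injective on $\mathcal F_2$. Each moment $m_{ij}(u)$, $1\le i+j\le3$, is represented by a polynomial of norm at most $C$. There is a polynomial $Z$ with $\|Z\|\le C$ and $Z(P_\theta f)=e^{i\theta}$, such that $dZ(P_\theta f)P_\theta u$ is a trigonometric polynomial of degree at most $3$. Its coefficients are linear forms, of norm at most $C$, in these moments of $u$.*

The power $Z^a$ takes the value $e_a$, but its degree grows with $a$. The edge allows the degree to stay bounded.

**Lemma 2.** *The operator $Av(\theta)=\langle P_\theta f,v\rangle$ maps $\mathcal H$ to $H^{3/2}(S^1)$ with norm at most $C$. There is a linear map $\Psi:H^{3/2}(S^1)\to\mathcal P_\nu$, with $\nu,\|\Psi\|\le C$, such that $\Psi[\phi](P_\theta f)=\phi(\theta)$.*

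Put $\psi_a=\Psi[e_a]$. Changing $\Psi$ on three basis vectors, we may assume that $\psi_0=1$, $\psi_1=Z$ and $\psi_{-1}=\bar Z$. A change $u$ of the image affects $\psi_a$ through the functionals

$$x_N(a)=\int\big(d\psi_a(P_\theta f)P_\theta u\big)\,e_{N-a}(\theta)\,d\theta,\qquad N,a\in\mathbb Z.$$

The polynomial $\psi_a\psi_b-\psi_{a+b}$ vanishes at every $P_\theta f$. Hence

$$S_{abN}=(\psi_a\psi_b-\psi_{a+b})\psi_{N-a-b}\quad\text{represents}\quad x_N(a)+x_N(b)-x_N(a+b).\tag{3.1}$$

For every finite array $\alpha$,

$$\Big\|\sum\alpha_{abN}S_{abN}\Big\|^2\le C\sum|\alpha_{abN}|^2\langle a\rangle^3\langle b\rangle^3\langle N-a-b\rangle^3.\tag{3.2}$$

For the triple products this is the boundedness of $\Psi^{\otimes3}$. For the double products, use $\Psi^{\otimes2}$, the Cauchy–Schwarz inequality, and $\sum_{a+b=j}\langle a\rangle^{-3}\langle b\rangle^{-3}\le C\langle j\rangle^{-3}$.

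One could recover $x_N(j)$ from (3.1) by unit steps, as in frequency marching [4]. Averaging over the step length gains a logarithm.

**Lemma 3.** *For every $J\ge1$ there are real numbers $\alpha_J(a,b)$, $1\le a,b\le J$, with $\sum\alpha_J(a,b)^2a^3b^3\le CJ^4/\log(J+1)$, such that every sequence $x$ satisfies*

$$x(J)-Jx(1)=\sum_{a,b}\alpha_J(a,b)\,\big(x(a)+x(b)-x(a+b)\big).$$

Since $V_m$ has degree $m$, we can write $AV_m=\sum_{|j|\le m}p_je_j$. Lemma 2 gives $\sum|p_j|^2\langle j\rangle^3\le C$. Let $|l|\le m$. The polynomial $(\langle\cdot,V_m\rangle-\Psi[AV_m])\psi_l$ has norm at most $C\langle m\rangle^{3/2}$ and represents

$$\int\langle P_\theta u,V_m\rangle e_l\,d\theta-\sum_jp_jx_{j+l}(j).\tag{3.3}$$

Note that $x_N(0)=0$. Apply Lemma 3 to the sequences $a\mapsto x_{j+l}(a\operatorname{sgn}j)$. Different $j$ give different $N=j+l$. By (3.1) and (3.2), the functional $\sum_{j\ne0}p_j\big(x_{j+l}(j)-|j|x_{j+l}(\operatorname{sgn}j)\big)$ is therefore represented with squared norm at most

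$$C\langle m\rangle^3\sum_{j\neq0}\frac{|p_j|^2j^4}{\log(|j|+1)}\le\frac{C\langle m\rangle^4}{\log(m+2)}.\tag{3.4}$$

By Lemma 1, $x_N(\pm1)$ vanishes for $|N|>4$ and is represented with bounded norm otherwise. Hence $\sum_jp_j|j|x_{j+l}(\operatorname{sgn}j)$ is represented with bounded norm. Adding the three representations and using (2.7), we obtain polynomials $T_{ml}$ of bounded degree such that

$$T_{ml}\ \text{represents}\ u_{ml},\qquad\|T_{ml}\|^2\le\frac{C\langle m\rangle^5}{\log(m+2)}.\tag{3.5}$$

It remains to treat the nonlinearity. The next two lemmas hold for $k=2,3$. For an integer $q\ge1$ and $K\ge1$, define

$$\|u\|_{-q,K}=\sup\Big\{\Big|\int u\zeta\Big|:\ \zeta\in C_c^\infty(B),\ \sum_{|\alpha|\le q}K^{-2|\alpha|}\|\partial^\alpha\zeta\|_2^2\le1\Big\}.$$

Also put $\mathcal N_f(u)=\sup\{|[T]'(f)u|:\ T\in\mathcal P_\nu,\ \|T\|\le1\}$.

**Lemma 4.** *Fix $q$, and let $f,\tilde f\in\mathcal E_k$.*

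*(a) There are constants $K_0,c_0>0$ such that, if $K\ge K_0$ and $\|f-\tilde f\|_{-q,K}\le c_0K^{-k/2}$, then*

$$L(f,\tilde f)\le C(\|f-\tilde f\|_{-q,K}+K^{-s}).$$

*(b) For every $\varepsilon\in(0,1)$, $\|P(f-\tilde f)\|\le C_\varepsilon L(f,\tilde f)^{1-\varepsilon}$.*

**Lemma 5.** *Let $\mathcal F\subset\mathcal E_k$ be closed in $L^2$, with $f\mapsto\mathbb P_f$ injective on $\mathcal F$. Suppose that, for some $\nu$ and some $q<s$,*

$$\|u\|_{-q,1}\le C\mathcal N_f(u)\quad\text{whenever }f,\ f+u\in\mathcal F.\tag{3.6}$$

*Let $0<\gamma<s^2/((2s+k)(s+q))$. Then Step 1, applied to $\mathcal F$, gives $L(f,f^\circ)\le C_{\gamma,\mathcal F}\,n^{-\gamma}$ with probability at least $1-1/n$, for every $f\in\mathcal F$.*

**Theorem 1.** *For every integer $s\ge6$ and every $n\ge2$, Algorithm A satisfies*

$$\sup_{f\in\mathcal F_2}E_fL(f,f_n^*)\le C(n\log n)^{-s/(2s+7)}.$$

*Proof.* The Zernike polynomials of degree $m$ are eigenfunctions of $-\nabla\cdot(4I-xx^T)\nabla$, with eigenvalue $m(m+2)$. Applying this symmetric operator twice to a test function gives

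$$\sum(1+m/K)^8|\zeta_{ml}|^2\le C(\|\zeta\|_2^2+K^{-8}\|\zeta\|_{H^4}^2).$$

By duality,

$$\|u\|_{-4,K}\le C|u|_K.\tag{3.7}$$

Together with (3.5), this proves (3.6) with $q=4$.

For $s\ge6$ we have $s^2/((2s+2)(s+4))>1/4$. By Lemmas 1, 4(b) and 5, $\|P(f-f^\circ)\|\le Cn^{-1/4}$ outside an event of probability at most $1/n$. Condition on a first half of the sample for which this holds.

By (2.6) and (3.5), both the bias and the standard deviation of $\hat c_{ml}$ are at most $C\|T_{ml}\|n^{-1/2}$. Therefore

$$E|\hat c-f|_K^2\le\frac Cn\sum_m\frac{\langle m\rangle^6}{(1+m/K)^8\log(m+2)}\le\frac{CK^7}{n\log K}\le CK^{-2s}.$$

Step 3 and (3.7) give $E\|f_n^*-f\|_{-4,K}^2\le CK^{-2s}$. For large $n$, the hypothesis of Lemma 4(a) thus fails with probability at most $CK^{2-2s}$. The loss is bounded, so its expectation is at most $C(K^{-s}+K^{2-2s}+1/n)\le CK^{-s}$. ∎

## 4. LOWER BOUNDS

Fix $f\in\mathcal F_2$ with infinitely smooth $g_0,g_1,\rho$, satisfying all the defining inequalities strictly. Such an $f$ exists when $M\ge M_0(s)$. For example, take $h=\frac12+\frac1{100}(\cos\theta+\sin2\theta)$ and a unit jump, and prescribe the moments by adding a polynomial on $B$. Constants in this section may depend on $f$.

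Second moments of the data do not change when the projections are mixed by an orthogonal operator in $\theta$. This is the ambiguity familiar from Kam's method [13]. We use infinitesimal mixings of nearby projections, which also change the higher moments very little.

Let $J$ be a large even integer and $K=J/\eta$, where $1/\eta$ is a fixed large integer. Choose a real $\beta\in C_c^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}\beta(\cdot+i)^2=1$. For $j$ modulo $J$, put $\theta_j=2\pi j/J$ and

$$\phi_j(\theta)=J^{-1/2}\sum_l\beta\Big(\frac{l-K}J\Big)e^{il(\theta-\theta_j)}.$$

The functions $\phi_j,\bar\phi_j$ are orthonormal. Poisson summation gives, for every $a>0$,

$$|\phi_j(\theta)|\le C_aK^{1/2}(1+K|\theta-\theta_j|)^{-a}.\tag{4.1}$$

Define

$$X_j(\theta,\theta')=\operatorname{Im}\big(\phi_j(\theta)\overline{\phi_j(\theta')}\big),\qquad v_j=\int\overline{\phi_j(\theta)}P_\theta f\,d\theta,$$

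$$\Delta_j(\theta)=\int X_j(\theta,\theta')P_{\theta'}f\,d\theta'=\operatorname{Im}(\phi_j(\theta)v_j).$$

Lemma 2 and duality give $\|v_j\|\le CK^{-3/2}$.

**Lemma 6.** *Let $\eta$ be sufficiently small and $K$ sufficiently large.*

*(a) There are a set $\mathcal J$ of at least $cK$ indices and real functions $u_j\in C_c^\infty(B)$, $j\in\mathcal J$, with $m_{01}(u_j)=0$, such that*

$$P_\theta u_j=\Delta_j(\theta)+\Delta_{j+J/2}(\theta)+O(K^{-\infty})\quad\text{in }\mathcal H,$$

*uniformly in $j$ and $\theta$. For all real $\tau_j$,*

$$\Big\|\sum\tau_ju_j\Big\|_2^2\ge cK^{-2}\sum\tau_j^2,\qquad\Big\|\sum\tau_ju_j\Big\|_{H^s}^2\le CK^{2s-2}\sum\tau_j^2.$$

*(b) For every $j$ one can write $P_\theta f-P_{\theta_j}f=\sin(\theta-\theta_j)V+W_\theta$, where*

$$\|V\|\le C\sqrt{\log K},\qquad\|W_\theta\|\le CK^{-1}(1+K|\theta-\theta_j|)^2.$$

**Theorem 2.** *For every integer $s\ge6$, every $M\ge M_0(s)$ and all large $n$,*

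$$\inf_{\tilde f}\sup_{f\in\mathcal F_2}E_fL(f,\tilde f)\ge c(n\log n)^{-s/(2s+7)}.$$

*The infimum is over all estimators. The bound holds already on a subclass in which the edge and the jump are fixed.*

*Proof.* Let $\Phi(v)=\exp(\sigma^{-2}\langle v,Y\rangle-\|v\|^2/(2\sigma^2))$. The density of $\mathbb P_f$ relative to $\mathbb P_0$ is $p_f=\int\Phi(P_\theta f)\,d\theta$. The map $\Phi:\mathcal H\to L^4(\mathbb P_0)$ is smooth, and its derivatives are bounded on bounded sets. Jensen's inequality gives $E_0p_f^{-2}\le C$. Hence, for any two images in the class,

$$\chi^2(\mathbb P_{f'},\mathbb P_{f''})\le C\|p_{f'}-p_{f''}\|_{L^4(\mathbb P_0)}^2.\tag{4.2}$$

We claim that

$$\Big\|\int d\Phi(P_\theta f)\Delta_j(\theta)\,d\theta\Big\|_{L^4}\le CK^{-4}\sqrt{\log K}.\tag{4.3}$$

Put $U_\theta=P_\theta f-P_{\theta_j}f$. The kernel $X_j$ is antisymmetric and annihilates trigonometric polynomials of degree at most $2$ in either variable. The integral in (4.3) thus equals $\iint X_j\,d\Phi(P_\theta f)U_{\theta'}$. With $\Phi_i=d^i\Phi(P_{\theta_j}f)$,

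$$d\Phi(P_\theta f)U_{\theta'}=\Phi_1[U_{\theta'}]+\Phi_2[U_\theta,U_{\theta'}]+\tfrac12\Phi_3[U_\theta,U_\theta,U_{\theta'}]+O(\|U_\theta\|^3\|U_{\theta'}\|).$$

The first term integrates to zero because it does not depend on $\theta$. The second does so because it is symmetric.

In the third term, substitute Lemma 6(b). The parts containing $V$ in the last argument, or in both of the first two, integrate to zero. Each remaining part has at least two factors $W$.

By (4.1), the integral of $|X_j|$ against any fixed powers of $1+K|\theta-\theta_j|$ and $1+K|\theta'-\theta_j|$ is $O(K^{-1})$. The third term therefore contributes $O(K^{-4}\sqrt{\log K})$, and the remainder contributes $O(K^{-5}\log^2K)$. This proves (4.3).

Now take $K\asymp(n\log n)^{1/(2s+7)}$ and $\varepsilon=c_1K^{1/2-s}$. For $\tau\in\{0,1\}^{\mathcal J}$, form $f_\tau$ by adding $\varepsilon\sum\tau_ju_j$ to both $g_0$ and $g_1$. By Lemma 6(a), $f_\tau\in\mathcal F_2$ if $c_1$ is small. Also,

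$$\sup_\theta\sum_j\|P_\theta u_j\|\le CK^{-1},\qquad\int\|P_\theta u_j\|\,d\theta\le CK^{-2}.$$

Let $\tau,\tau'$ differ in one coordinate. Integrate $d\Phi$ along the segment from $P_\theta f_\tau$ to $P_\theta f_{\tau'}$, and replace its base point by $P_\theta f$. By (4.3),

$$\|p_{f_\tau}-p_{f_{\tau'}}\|_{L^4}\le C\big(\varepsilon K^{-4}\sqrt{\log K}+\varepsilon^2K^{-3}\big)\le Cn^{-1/2}.$$

By (4.2), the $\chi^2$ divergence between the laws of the two full samples is bounded. Assouad's lemma [19, Theorem 2.12] then says that every estimator of $\tau$ has maximal expected Hamming error at least $c|\mathcal J|$. Since that error is at most $|\mathcal J|$, its square root has maximal expectation at least $c\sqrt K$.

Given $\tilde f$, estimate $\tau$ by the $f_\tau$ nearest in $L^2$ to $\tilde g_0\mathbf 1_{B\setminus D}+\tilde g_1\mathbf 1_D$. Lemma 6(a) shows that the maximal risk is at least $c\varepsilon K^{-1}\sqrt K=c'K^{-s}$. ∎

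The edge cannot be omitted. The following proof uses moment matching, as in [2].

**Theorem 3.** *Let $k\in\{2,3\}$. Fix a polynomial $g$, a neighborhood of $g$ in $H^s(B)$, and an integer $j_0$. For large $n$, the neighborhood contains images $f_\pm$ with the same moments as $g$ up to order $j_0$, such that every estimator satisfies*

$$\max_\pm E_{f_\pm}\|\tilde f-f_\pm\|_2\ge c(\log\log n/\log n)^s.$$

*Here $c>0$ does not depend on $n$. In particular, the moment conditions (2.4) alone do not yield a polynomial rate.*

*Proof.* Let $\varphi$ be the polar angle of $(x_1,x_2)$. Choose a nonzero $\chi\in C_c^\infty(B)$ that is independent of $\varphi$ and vanishes near $x_1=x_2=0$. Put $f_\pm=g\pm c_1l^{-s}\chi\cos l\varphi$, with $l>j_0$ and $c_1$ small. Let $a=1+\deg g$.

Expand $M_j^\pm=\int(P_Rf_\pm)^{\otimes j}dR$ by multilinearity. By rotation invariance, a term vanishes unless the $\varphi$-frequencies of its factors sum to zero. If $ja<l$, this eliminates every term that is odd in the perturbation, so $M_j^+=M_j^-$. Since $E_0\Phi(v)\Phi(w)=\exp(\langle v,w\rangle/\sigma^2)$,

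$$\|p_{f_+}-p_{f_-}\|_{L^2(\mathbb P_0)}^2=\sum_j\frac{\|M_j^+-M_j^-\|^2}{\sigma^{2j}j!}\le\sum_{j\ge l/a}\frac{C^j}{j!}.$$

For $l=\lceil C'\log n/\log\log n\rceil$ with $C'$ large, this is at most $n^{-4}$. The laws of the full samples are then within $1/n$ in total variation, whereas $\|f_+-f_-\|_2\ge cl^{-s}$. ∎

## 5. THREE-DIMENSIONAL IMAGES

Let $k=3$ and $s\ge24$. Fix $j_0\ge2$ and put $\mu_j(\omega)=\int f(x)(x\cdot\omega)^jdx$. We replace (2.4) and (2.5) by three conditions.

(i) The matrix $S=(\int fx_ix_j\,dx)$ is diagonal, $S_{11}>S_{22}>S_{33}$, and $\int fx_i\,dx>0$ for each $i$.

(ii) The map $\mu=(\mu_1,\dots,\mu_{j_0})$ embeds $S^2$.

(iii) The derivative of $h$ along a nonzero infinitesimal rotation never vanishes on a whole great circle.

Condition (i) fixes the orientation of a generic image. The other two are open conditions, and they are generic if $j_0\ge11$. Indeed, a failure of (ii) occurs at a pair of points or a unit tangent vector, which involves at most four parameters. It imposes one linear condition on each of the five forms $\mu_3,\mu_5,\dots,\mu_{11}$. A failure of (iii) involves a circle and an axis, again four parameters. It imposes at least five independent linear conditions on a polynomial of degree $9$ added to $h$.

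Let $\mathcal F_3$ be any $L^2$-closed subset of $\mathcal E_3$ whose members satisfy (i)–(iii). Constants may now depend on $\mathcal F_3$. Let $f\in\mathcal F_3$, and let $u\in L^2(B)$ satisfy $\int ux_ix_j\,dx=0$ for $i\ne j$. Let $\ell_i(v)$ list the moments $\int v(y)y^\alpha dy$, $1\le|\alpha|\le j_0$. Put $\iota(R)=\ell(P_Rf)$ and $\dot\iota(R)=\ell(P_Ru)$.

**Lemma 7.** *The map $\iota$ embeds $SO(3)$, and $f\mapsto\mathbb P_f$ is injective on $\mathcal F_3$. For a sufficiently large fixed $\nu$, $\sup|\dot\iota|\le C\mathcal N_f(u)$.*

**Lemma 8.** *There is a linear map $\Psi:C^6(SO(3))\to\mathcal P_\nu$, with $\nu,\|\Psi\|\le C$, such that $\Psi[\phi](P_Rf)=\phi(R)$ and $\Psi[1]=1$.*

**Theorem 4.** *Let $s\ge24$ be an integer, let $\mathcal F_3$ be as above, and let $0<\gamma<s^2/((2s+3)(s+23))$. Then Step 1 of Algorithm A satisfies*

$$\sup_{f\in\mathcal F_3}E_fL(f,f^\circ)\le C_\gamma n^{-\gamma}.$$

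*Proof.* The loss is bounded, so by Lemmas 5 and 7 it suffices to prove (3.6) with $q=23$. Take the degree in $\mathcal N_f$ large enough to include the products below. Define

$$X(\phi,\chi)=\int\big(d\Psi[\phi](P_Rf)P_Ru\big)\,\chi(R)\,dR.$$

For $T=(\ell_i\Psi[\phi]-\Psi[\iota_i\phi])\Psi[\chi]$,

$$[T]'(f)u=\int\dot\iota_i\phi\chi\,dR+X(\phi,\iota_i\chi)-X(\iota_i\phi,\chi).$$

Lemmas 7 and 8 and the embedding $H^8\subset C^6$ give

$$|X(\iota_i\phi,\chi)-X(\phi,\iota_i\chi)|\le C\mathcal N_f(u)\|\phi\|_{H^8}\|\chi\|_{H^8}.\tag{5.1}$$

The bilinear form $X$ extends to the projective tensor product of $H^8$ with itself. Every kernel $\Theta\in C^{18}(SO(3)^2)$ lies in this space, with norm at most $C\|\Theta\|_{C^{18}}$. To see this, expand in Laplace eigenfunctions in the first variable and apply the Cauchy–Schwarz inequality. The eigenvalues satisfy $\sum(1+\lambda_j)^{-2}<\infty$.

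Extend $\phi\circ\iota^{-1}$ to the ambient space by means of a tubular neighborhood. The fundamental theorem of calculus gives

$$\phi(R)-\phi(R')=\sum_i(\iota_i(R)-\iota_i(R'))\,\phi_i(R,R'),\qquad\|\phi_i\|_{C^j}\le C\|\phi\|_{C^{j+1}}\quad(j\le18).$$

Multiply by $\chi(R')$ and apply $X$. Since $X(1,\cdot)=0$, (5.1) yields

$$|X(\phi,\chi)|\le C\mathcal N_f(u)\sum_{j=0}^{18}\|\phi\|_{C^{j+1}}\|\chi\|_{C^{18-j}}.\tag{5.2}$$

Let $\zeta\in C_c^\infty(B)$ and $r>0$, and let $\omega$ be the first column of $R$. Take $\phi(R)=\overline{\hat\zeta(r\omega)}$ and $\chi(R)=\hat f(r\omega)$, where a hat denotes the Fourier transform. For $j\le19$,

$$\|\phi\|_{C^j}\le C\langle r\rangle^{j-23}\|\zeta\|_{H^{23}},\qquad\|\chi\|_{C^j}\le C\langle r\rangle^j.$$

For $T=\langle\cdot,e^{-iry_1}\rangle\Psi[\phi]$ we have $[T]'(f)u=\int\hat u(r\omega)\phi\,dR+X(\phi,\chi)$. By (5.2),

$$\Big|\int_{S^2}\hat u(r\omega)\overline{\hat\zeta(r\omega)}\,d\omega\Big|\le C\mathcal N_f(u)\langle r\rangle^{-4}\|\zeta\|_{H^{23}}.$$

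Integration against $r^2dr$ proves (3.6). ∎

## APPENDIX

*Proof of Lemma 1.* Put $\mu_j(\theta)=\langle P_\theta f,t^j\rangle$, and write $\theta=(\theta_1,\theta_2)$ for the unit vector. Then

$$\begin{aligned}
\mu_1&=m_{10}\theta_1,\\
\mu_2&=m_{02}+(m_{20}-m_{02})\theta_1^2+2m_{11}\theta_1\theta_2,\\
\mu_3&=3m_{12}\theta_1+(m_{30}-3m_{12})\theta_1^3+(3m_{21}-m_{03})\theta_1^2\theta_2+m_{03}\theta_2.
\end{aligned}$$

Solve successively for $\theta_1$, $\theta_1\theta_2$ and $\theta_2$. This expresses $e^{i\theta}$ as a combination of $\mu_1,\mu_1^3,\mu_1\mu_2,\mu_3$ with bounded coefficients. That combination defines $Z$, and its differential has the stated form.

The moments themselves can be found from averages over $\theta$:

- the average of $\mu_1^2$ gives $m_{10}>0$;
- the averages of $\mu_2$ and $\theta_1^2\mu_2$ give $m_{20}$ and $m_{02}$;
- the average of $\mu_2^2$ then gives $m_{11}>0$;
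- the averages of $\mu_3$ times $\theta_1,\theta_1^3,\theta_1^2\theta_2,\theta_1^4\theta_2$ give the third moments.

At each stage the multipliers are already known polynomials in $\mu_1,\mu_2$. Each stage involves either a square root of a quantity bounded below or a fixed nonsingular Gram matrix. Thus the moments are smooth functions, with bounded derivatives, of finitely many averages $[T](f)$. This identity remains true for $f+\tau u$ when $\tau$ is small. Differentiating in $\tau$ gives the representations.

Finally, $\mathbb P_f$ determines the moments, and hence $Z$. The averages of $Z^a\langle\cdot,v\rangle$ and $\bar Z^a\langle\cdot,v\rangle$ then give all Fourier coefficients of $\theta\mapsto P_\theta f$. These determine $f$. ∎

*Proof of Lemma 2.* Put $\varsigma(t)=t_+^{1/2}e^{-t}$. We first prove a uniform version of (1.1). For $0\le t\le1$,

$$P_\theta f(t)=d(\theta)\varsigma(h(\theta)-t)+Q_\theta(t),\qquad\|d^{\pm1}\|_{C^2}+\|Q\|_{H^{5/3}(S^1;L^2(0,1))}\le C.\tag{A.1}$$

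Write $f=g_0\mathbf 1_B+b\mathbf 1_D$. The projection of the first term is $C^2$ in $\theta$ and is included in $Q$.

Let $x(\alpha)\in\partial D$ have outer normal $\alpha$, and let $\varrho=h+h''\in C^4$ be the radius of curvature. Then

$$h(\theta)-x(\alpha)\cdot\theta=\int_\theta^\alpha\varrho(\beta)\sin(\beta-\theta)\,d\beta=(\alpha-\theta)^2\kappa(\theta,\alpha),$$

with $\kappa$ positive and $C^4$. Where $x(\alpha)\cdot\theta\ge0$, we have $|\alpha-\theta|\le\pi-c$. There $w=(\alpha-\theta)\sqrt\kappa$ is a $C^4$ coordinate, with uniform bounds. Put $z(\theta,w)=x(\alpha)\cdot\theta^\perp$. For $w\ge0$, the projection of $b\mathbf 1_D$ at $t=h-w^2$ is

$$F(\theta,w)=\int_{z(\theta,-w)}^{z(\theta,w)}b\big((h-w^2)\theta+z\theta^\perp\big)\,dz.$$

This function is $C^4$ and odd in $w$. Its derivative at $w=0$ is $d(\theta)=2\sqrt{2\varrho(\theta)}\,b(x(\theta))$.

Hence $G=F-d\,we^{-w^2}$ vanishes to third order at $w=0$. The remainder in (A.1) is $G(\theta,w)$ with $w=(h-t)_+^{1/2}$. Its derivative in $\theta$ is $G_\theta+h'G_w/(2w)$, a Lipschitz function of $(\theta,w)$ that vanishes at $w=0$. Changing $\theta$ by $\tau$ changes $w$ by $O(|\tau|^{1/2})$ in $L^\infty(dt)$ and by $O(|\tau|)$ in $L^1(dt)$. Thus $Q$ is bounded in $C^{1,3/4}(S^1;L^2)\subset H^{5/3}(S^1;L^2)$, which proves (A.1).

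For $v\in L^2(0,1)$ we now have

$$Av=d\cdot(\varsigma*v)\circ h+\langle Q,v\rangle.$$

Since $\hat\varsigma(r)=\Gamma(3/2)(1+ir)^{-3/2}$, convolution with $\varsigma$ is an isomorphism from $L^2(\mathbb R)$ to $H^{3/2}(\mathbb R)$. By the Paley–Wiener theorem, it and its inverse preserve support in $[0,\infty)$.

If $y\in L^2(\mathbb R)$ and $W(t)=\int_{-\infty}^t|y|^2$, then

$$\int|y(h)|^2h'^2\,d\theta=-\int W(h)h''\,d\theta\le C\|y\|_2^2.$$

By the chain rule and $H^1\subset L^\infty$, composition with $h$ is therefore bounded from $H^j(\mathbb R)$ to $H^j(S^1)$ for $j=1,2$. Interpolation gives $j=3/2$. Negative $t$ are handled by $P_\theta f(-t)=P_{\theta+\pi}f(t)$. This proves the bound on $A$.

Next, let $|h'|\ge c$ on an arc $I$, and let $\chi\in C_c^\infty(I)$. Given $\phi$, solve $\varsigma*v=(\chi\phi/d)\circ(h|_I)^{-1}$, with the right side extended by zero. Restrict $v$ to $[0,1]$. Then

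$$d\cdot(\varsigma*v)\circ h=\chi\phi\ \text{ on }I,\qquad\|v\|\le C\|\phi\|_{H^{3/2}}.\tag{A.2}$$

If $|h'(\cdot+\pi)|\ge c$ on $I$, the same construction works with negative $t$.

By (2.5), one of these alternatives holds on each arc of a fixed fine cover. Take a subordinate partition of unity $\chi_i$ and the corresponding functions $v_i$. Take also cutoffs $\chi_i^*$, supported in the arcs and equal to $1$ on $\operatorname{supp}\chi_i$. Then

$$\sum\chi_i^*Av_i=\phi+E,\qquad\|E\|_{H^{5/3}}\le C\|\phi\|_{H^{3/2}}.$$

Approximate $\chi_i^*$ in $C^2$ by trigonometric polynomials $w_i$, and let $\Pi E$ be a Fourier partial sum of $E$. For a trigonometric polynomial $w$, let $w(Z)$ be obtained by replacing $e^{\pm i\theta}$ with $Z,\bar Z$. Set

$$\Psi_0[\phi]=\sum_iw_i(Z)\langle\cdot,v_i\rangle-(\Pi E)(Z).$$

For sufficiently large fixed degrees, $\Psi_0[\phi](P_\theta f)=\phi+\mathcal R\phi$, where $\|\mathcal R\|\le1/2$ on $H^{3/2}$. Take $\Psi=\Psi_0(I+\mathcal R)^{-1}$. ∎

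*Proof of Lemma 3.* Put $y(a)=x(a)-ax(1)$ and $\Gamma(a,b)=x(a)+x(b)-x(a+b)$. For $1\le q\le J$, telescoping gives

$$y(q)=-\sum_{b=1}^{q-1}\Gamma(1,b),\qquad qy(J)-Jy(q)=\sum_{b=1}^q\Gamma(b,J)-\sum_{b=1}^J\Gamma(q,b).$$

Consequently,

$$y(J)=-\frac Jq\sum_{b=1}^{q-1}\Gamma(1,b)+\frac1q\sum_{b=1}^q\Gamma(b,J)-\frac1q\sum_{b=1}^J\Gamma(q,b).$$

In the norm $(\sum\alpha^2a^3b^3)^{1/2}$, the three coefficient arrays are bounded by $Jq$, $J^{3/2}q$ and $J^2q^{1/2}$.

Average over $q\le\sqrt J$ with weights $1/(qH)$, where $H=\sum_{q\le\sqrt J}1/q\ge\frac12\log(J+1)$. The first two arrays contribute norm at most $2J^2/H$. The third arrays have disjoint supports for different $q$, so they contribute squared norm at most $J^4/H$. ∎

*Proof of Lemma 4.* (a) Suppose that some $x\in\partial D$ is farther than $1/K$ from $\partial\tilde D$. In the ball of radius $1/K$ about $x$, place two translates of a bump of radius $1/(4K)$, one on each side of $\partial D$. The image $\tilde f$ is Lipschitz in this ball, while $f$ jumps by at least $1/M$. Testing with the difference of the bumps gives $\|f-\tilde f\|_{-q,K}\ge cK^{-k/2}$. For small $c_0$ this is excluded, so $\|\rho-\tilde\rho\|_\infty\le C/K$.

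Let $Q$ be a cube of a grid of side $1/K$, and let $Q^*$ be its concentric enlargement by a large fixed factor. Polynomial approximation and the equivalence of norms on polynomials of degree less than $s$ give

$$\|v\|_{L^2(Q^*)}\le C\big(\|v\|_{-q,K;Q}+K^{-s}\|v\|_{H^s(Q^*)}\big).$$

The first norm on the right uses test functions supported in $Q$. The squares of these norms, summed over grid cubes in $B$, are bounded by the square of the global norm.

The enlargements of the cubes in $D\cap\tilde D$ cover $D$. Those of the cubes in $B\setminus(D\cup\tilde D)$ cover $B\setminus D$. Both covers have bounded overlap. Hence the first two terms of (2.3) are at most $CE$, where $E=\|f-\tilde f\|_{-q,K}+K^{-s}$.

We have

$$f-\tilde f=(g_0-\tilde g_0)\mathbf 1_{B\setminus D}+(g_1-\tilde g_1)\mathbf 1_D+w,\qquad w=\tilde b(\mathbf 1_D-\mathbf 1_{\tilde D}).\tag{A.3}$$

Thus $\|w\|_{-q,K}\le CE$. Put $\phi=\rho-\tilde\rho$, and let $\phi_K$ be its projection onto spherical harmonics of degree at most $K$. Then $\|\phi-\phi_K\|_2\le CK^{-s}$.

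Test $w$ with $\chi(r)\phi_K(\omega)$, where $\chi\in C_c^\infty(0,1)$ equals $1$ on $[1/M,1-1/M]$. Bernstein's inequality gives

$$\Big|\int a\phi\phi_K\,d\omega\Big|\le CE\|\phi\|_2.$$

Here $a(\omega)$ is the mean of $\tilde b(r\omega)r^{k-1}$ between the two edges. It has constant sign, and $c\le|a|\le C$. Therefore $\|\phi\|_2^2\le CE\|\phi\|_2$, which proves (a).

(b) For $u$ supported in $B$, the projection-slice theorem gives

$$\|Pu\|^2=c\int|\hat u(\xi)|^2|\xi|^{-1}d\xi\le C\|u\|_{H^{-1/2}(\mathbb R^k)}^2.$$

It is therefore enough to estimate $w$ in (A.3). Put $\rho_\tau=\tilde\rho+\tau\phi$. The trace theorem gives, for $0<\varepsilon<1/2$,

$$\Big|\int w\zeta\Big|\le C\int_0^1\!\!\int|\phi(\omega)\,\zeta(\rho_\tau(\omega)\omega)|\,d\omega\,d\tau\le C_\varepsilon\|\phi\|_2\|\zeta\|_{H^{1/2+\varepsilon}}.$$

Interpolate this bound with $\|w\|_2\le C$, taking $\varepsilon$ arbitrarily small. ∎

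*Proof of Lemma 5.* Let $f,\tilde f\in\mathcal F$. Put $\lambda=\|f-\tilde f\|_{-q,1}$, and let $t(f,\tilde f)$ be the total variation distance between their laws. Since $\|f-\tilde f\|_{-q,K}\le K^q\lambda$, Lemma 4(a) with $K=\lambda^{-1/(s+q)}$ gives

$$L(f,\tilde f)\le C\lambda^{s/(s+q)}.$$

For $\lambda=0$ let $K\to\infty$, and for $\lambda$ bounded below the inequality is trivial.

Hölder's inequality, applied to $T^\sharp$, gives $|[T](f)-[T](\tilde f)|\le C_\varepsilon\|T\|t^{1-\varepsilon}$. By (3.6), (2.6) and Lemma 4(b),

$$\lambda\le C_\varepsilon\big(t^{1-\varepsilon}+\lambda^{2(1-\varepsilon)s/(s+q)}\big).$$

Since $s>q$, the last exponent exceeds $1$ for small $\varepsilon$. The last term can then be absorbed when $\lambda\le\lambda_0$. When $\lambda\ge\lambda_0$, compactness and injectivity give $t\ge c$. In both cases,

$$L(f,\tilde f)\le C_\varepsilon\,t(f,\tilde f)^{(1-\varepsilon)s/(s+q)}.\tag{A.4}$$

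Coupling the rotations shows that $t(f,\tilde f)\le C\|P(f-\tilde f)\|$. Hence some net point satisfies $t(f,f_i)\le C_\varepsilon\delta^{1-\varepsilon}$. Let $W$ be the largest deviation of a frequency in Step 1 from its true probability. The definition of $f^\circ$ gives $t(f,f^\circ)\le3t(f,f_i)+2W$. By Hoeffding's inequality, with probability at least $1-1/n$,

$$W\le C\sqrt{(\log N+\log n)/n}\le C\delta.$$

Now apply (A.4). ∎

*Proof of Lemma 6.* The projection of $g_0\mathbf 1_B$ is infinitely smooth in $\theta$, with values in $\mathcal H$. It contributes $O(K^{-\infty})$ to $v_j$ and clearly satisfies (b). For the other part of $f$, put $h_+=h$ and $h_-=-h(\cdot+\pi)$. Stationary phase [10, §7.7] gives, for $r\in\mathbb R$,

$$\widehat{b\mathbf 1_D}(r\theta)=\sum_\pm e^{-irh_\pm(\theta)}a_\pm(\theta,r),\qquad|\partial_\theta^i\partial_r^ja_\pm|\le C_{ij}\langle r\rangle^{-3/2-j}.\tag{A.5}$$

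(b) The frequencies $|r|>K$ contribute $O(K^{-1})$ to the projection in $L^2$. The remaining part has first and second derivatives in $\theta$ of norms $O(\sqrt{\log K})$ and $O(K)$. Taylor's formula proves (b).

(a) By (2.5), the nonempty open sets $\{h_+'\ne0\}$ and $\{h_-'\ne0\}$ cover the circle. They therefore intersect. Choose a closed arc $I$ of length less than $\pi/2$ in their intersection, and put $\mathcal J=\{j:\theta_j\in I\}$.

Apply (A.2) on a slightly larger arc, with $\phi=\phi_j$ and $\chi=1$ near $I$. The resulting $v$ has $\|v\|\le CK^{3/2}$. By (4.1) and (A.1),

$$\langle v_j,v\rangle=\int\bar\phi_jAv\,d\theta=1+O(K^{-1/6}).$$

Thus $\|v_j\|\asymp K^{-3/2}$ for $j\in\mathcal J$.

Insert (A.5) into the integral for $\hat v_j(r)$, and call its integration variable $\theta'$. By (4.1), we may insert a smooth cutoff to $|\theta'-\theta_j|<\eta$. The phases are $-l'\theta'-rh_\pm(\theta')$, with $|l'-K|\le\eta K$. Outside the region

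$$|1+(r/K)h_\pm'(\theta_j)|\le C\eta,\tag{A.6}$$

their derivatives have modulus at least $c\eta(K+|r|)$. Integration by parts lets us insert a smooth cutoff in $r/K$ to (A.6), after enlarging $C$. This changes $v_j$ by $O(K^{-\infty})$ in $L^2(\mathbb R)$. Call the result $\tilde v_j$. Its spectrum lies in $|r|\asymp K$.

Put $G_j(\theta,t)=\operatorname{Im}(\phi_j(\theta)\tilde v_j(t))$. By the projection-slice theorem, $G_j(\theta,t)+G_j(\theta+\pi,-t)$ is the Radon transform of a real Schwartz function $w_j$ with spectrum in $|\xi|\asymp K$. This transform equals $\Delta_j+\Delta_{j+J/2}+O(K^{-\infty})$. Orthonormality and Plancherel's theorem give

$$\Big\|\sum\tau_jw_j\Big\|_{H^a}^2\asymp K^{2a+1}K^{-3}\sum\tau_j^2,\qquad a=0,s.$$

It remains to localize $w_j$. Fourier inversion gives

$$w_j(x)=c\operatorname{Im}\iint\phi_j(\theta)\,\widehat{\tilde v_j}(r)\,e^{irx\cdot\theta}|r|\,dr\,d\theta.$$

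A smooth cutoff to $|\theta-\theta_j|<\eta$ changes this by $O(K^{-\infty})$ in every Schwartz seminorm. Substitute $r=K\lambda$. We obtain $O(K^2)$ oscillatory integrals with phases $K\Xi$, where

$$\Xi=\lambda\big(x\cdot\theta-h_\pm(\theta')\big)+(l\theta-l'\theta')/K.$$

The points $x_\pm=h_\pm(\theta_j)\theta_j+h_\pm'(\theta_j)\theta_j^\perp$ lie on $\partial D$. By (A.6), on the support of the amplitudes we have $|\lambda|\asymp1$ and

$$\partial_\lambda\Xi=(x-x_\pm)\cdot\theta+O(\eta),\qquad\partial_\theta\Xi=\lambda(x-x_\pm)\cdot\theta^\perp+O(\eta).$$

If $\eta$ is small and $|x|\ge1-1/(2M)$, this gradient has length at least $c|x|$. Integration by parts in $(\lambda,\theta)$ shows that $w_j$ and its derivatives are $O((K|x|)^{-\infty})$ there.

Multiply $w_j$ by a fixed cutoff in $C_c^\infty(B)$ that equals $1$ for $|x|\le1-1/(2M)$. All moments of $w_j$ vanish, so adding an $O(K^{-\infty})$ multiple of a fixed bump restores $m_{01}=0$. The result is $u_j$. ∎

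*Proof of Lemma 7.* For every unit vector $a\in\mathbb R^2\times\{0\}$, $\mu(Ra)$ is a fixed linear function of $\iota(R)$. By (ii), $\iota(R)$ determines the first two columns of $R$ smoothly. Hence $\iota$ is an embedding, and polynomials in $\iota$ are dense in $C^\infty(SO(3))$.

We next use the common-lines argument of [9]. If $\mathbb P_f=\mathbb P_{\tilde f}$, the laws of $\iota(R)$ and $\tilde\iota(R)$ have the same moments, and thus the same support. Consequently $\tilde\mu^{-1}\circ\mu$ agrees with a rotation on each great circle. It preserves distances and is therefore orthogonal. Condition (i) forces it to be the identity, so $\iota=\tilde\iota$. The averages of $T(\ell)\langle\cdot,v\rangle$, for polynomials $T$, now show that $P_Rf=P_R\tilde f$ for all $R$. Thus $f=\tilde f$.

Suppose that $\int dT(\iota)\dot\iota\,dR=0$ for every polynomial $T$. The same holds for every smooth $T$. Choosing $T$ to vanish on $\iota(SO(3))$, we see that $\dot\iota$ is tangent to this manifold.

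For each $R$ there is consequently a skew-symmetric matrix $W_R$ such that

$$\dot\mu(\omega)=d\mu(\omega)W_R\omega\quad\text{for all }\omega=Ra,$$

where $\dot\mu$ is formed from the moments of $u$. By (ii), $w(\omega)=W_R\omega$ does not depend on $R$. Any two directions lie on a great circle, so $w(\omega)\cdot\omega'+\omega\cdot w(\omega')=0$. It follows that $w(\omega)=W\omega$ for a single skew-symmetric matrix $W$.

The second moments of $u$ then form the matrix $SW-WS$. Its off-diagonal entries vanish, so (i) gives $W=0$. Hence $\dot\mu=0$.

The moments of $u$ of orders $1,\dots,j_0$ range over a finite-dimensional space. They are therefore controlled by $\int dT(\iota)\dot\iota\,dR$ for finitely many polynomials $T$. The same polynomials work for all images near $f$. Compactness of $\mathcal F_3$ completes the proof. ∎

*Proof of Lemma 8.* Let $p(\omega,t)$ be the integral of $f$ over the plane $x\cdot\omega=t$. On $I=[0,1-1/(2M)]$,

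$$p(\omega,t)=p_0(\omega,t)+(h(\omega)-t)_+F(\omega,t).\tag{A.7}$$

Here $p_0$ and $F$ are bounded in $C^8$, and $d(\omega)=F(\omega,h(\omega))$ satisfies $|d|\ge c$.

To verify this, note that $p_0$ comes from $g_0\mathbf 1_B$. Near the point of tangency, write $\partial D$ in polar coordinates on its tangent plane as $h-t=r^2\kappa(\omega,r,\alpha)$, with $\kappa\ge c$. Solve $w=r\sqrt\kappa$ for $r$. The integral of $b$ over the section at $t=h-w^2$ becomes $w^2$ times a $C^{s-3}$ function of $(\omega,w)$. This function is even in $w$ and bounded away from zero at $w=0$. Each derivative in $w^2$ costs two derivatives in $w$, and $s\ge24$. Away from the tangency, transversality gives the required smoothness. This proves (A.7).

For $v$ supported in the interior of $I$, integration by parts gives

$$\int p(\omega,t)v''(t)\,dt=d(\omega)v(h(\omega))+\int_I\kappa_0v\,dt+\int_0^{h(\omega)}\kappa_1v\,dt,\tag{A.8}$$

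where $\kappa_0(\omega,t)$ and $\kappa_1(\omega,t)$ are bounded in $C^6$.

By (iii), near each rotation there are unit vectors $a_1,a_2,a_3$ in the detector plane such that $\lambda(R)=(h(Ra_i))_{i\le3}$ is a coordinate system. Let $V\in C^6$ be supported in a cube of side $C\eta$ inside $I^3$. Let $T_V$ be the cubic polynomial obtained by symmetrizing the kernel

$$(\partial_1^2\partial_2^2\partial_3^2V)(a_1\cdot y^1,\ a_2\cdot y^2,\ a_3\cdot y^3).$$

Then $\|T_V\|\le C\|V\|_{C^6}$. Applying (A.8) three times gives

$$T_V(P_Rf)=d_*(R)V(\lambda(R))+E_V(R),\qquad d_*(R)=\prod_id(Ra_i).$$

In every term of $E_V$, the function $V$ is integrated in at least one variable. A sixth derivative either leaves at most five derivatives on $V$, or leaves $V$ under an integral of length $O(\eta)$. Thus

$$\|E_V\|_{C^6}\le C(\eta\|V\|_{C^6}+\|V\|_{C^5}),\qquad\|E_V\|_{C^5}\le C\|V\|_{C^5}.$$

Take a partition of unity $\chi_j$ at scale $\eta$, and cutoffs $\chi_j^*$ equal to $1$ on $\operatorname{supp}\chi_j$. Choose the supports of the cutoffs to lie in the charts and to have bounded overlap. With $V_j=(\chi_j\phi/d_*)\circ\lambda^{-1}$ in the corresponding chart,

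$$\Big\|\sum_j\chi_j^*\,T_{V_j}(P_\cdot f)-\phi\Big\|_{C^6}\le C\eta\|\phi\|_{C^6}+C_\eta\|\phi\|_{C^5}.\tag{A.9}$$

Fix a small $\eta$. Let $\Pi$ be convolution on $SO(3)$ with a polynomial probability density concentrated near the identity. It has finite rank and is uniformly bounded on $C^6$. The norm of $I-\Pi:C^6\to C^5$ can be made arbitrarily small.

Apply (A.9) to $\phi-\Pi\phi$. Then approximate the finitely many functions $\chi_j^*$, and a basis of the range of $\Pi$, in $C^6$ by polynomials in $\iota$. This produces a bounded linear map $\Psi_0$ into some $\mathcal P_\nu$, with $\Psi_0[\phi](P_\cdot f)=\phi+\mathcal R\phi$ and $\|\mathcal R\|\le1/2$ on $C^6$. Set

$$\Psi[\phi]=\int\phi\,dR+\Psi_0(I+\mathcal R)^{-1}\Big(\phi-\int\phi\,dR\Big).$$

Within $\mathcal E_3$, convergence in $L^2$ implies convergence of the moments and convergence of $h$ in $C^2$. The same charts and polynomial approximations therefore work near $f$. Compactness of $\mathcal F_3$ makes all bounds uniform. ∎
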